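# Sharp Wavelet-Based Estimation for Derivatives of a Density over Besov Balls under Random Censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact asymptotic minimax mean integrated squared error for the $d$th derivative of a lifetime density on $[0,1]$ under independent right censoring. The density ranges over a ball of $B^s_{p,q}$ defined by differences, with $s>\max(d,1/p)$ and $(2s+1)p>2(2d+1)$, and its mass beyond 1 is bounded below. For $p=q$ we find the limit of the normalized minimax risk for every censoring survival function $\bar G$ that is positive on $[0,1)$. Censoring enters only through $\int_0^1(f/\bar G)^\nu$, with an explicit exponent $\nu$, and the complete-data rate is retained if and only if $1/\bar G\in L_\nu$. For general $p,q$, one estimator built on a sufficiently regular wavelet attains the exact constant without knowing the ball or $\bar G$, provided that $\bar G(1-t)\ge ct^\gamma$ for some $\gamma<1/\nu$. For $p=q<2$, the integrability condition alone does not guarantee adaptation.

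---

*Key words and phrases:* Adaptive estimation, Besov space, censored data, density derivative, exact minimax constant, wavelets.

## 1 Introduction

A study of lifetimes usually ends before every subject has failed, and some subjects are lost on the way. As long as a positive fraction of them remains under observation, this loss does not change rates of convergence. Its size must be read from the constant in front of the rate.

Let $X_1,\dots,X_n$ be i.i.d. nonnegative lifetimes with density $f$. Let $Y_1,\dots,Y_n$ be i.i.d. censoring times with distribution $G$, independent of the lifetimes. The data are
$$Z_i=\min(X_i,Y_i),\qquad \delta_i=I(X_i\le Y_i).$$
Put $\bar F(x)=P(X_1\ge x)$, $\bar G(x)=P(Y_1\ge x)$ and $\bar H=\bar F\bar G$. We estimate $f^{(d)}$ on a bounded interval, taken to be $[0,1]$. We assume throughout that $\bar G>0$ on $[0,1)$, but we allow $\bar G(x)\to0$ as $x\to1$.

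Prakasa Rao (1996) studied wavelet estimators of density derivatives, and Li (2003, 2007) treated wavelet density estimation from censored data. Chaubey, Doosti, Shirazi and Prakasa Rao (2010) gave the risk bound $Cn^{-2(s-d)/(2s+1)}$ for a linear estimator of $f^{(d)}$ under censoring. Their constant is unspecified, their estimator uses $s$, and their interval stops short of the end of follow-up. Shirazi *et al.* (2012) obtained adaptive rate bounds by block thresholding.

The published sharp results for censored data that we know of concern ellipsoids, in the tradition of Pinsker (1980). The closest is Efromovich (2001), where the constant for Sobolev classes is governed by $\int f/\bar G$; see also Belitser (1998) and Efromovich (2022). For Besov sequence balls in homogeneous Gaussian noise, Donoho and Johnstone (1998) and Zhang (2005) found the exact risk, and Zhang attained it adaptively. Antoniadis *et al.* (2014) studied rates in the related problem of regression with a vanishing design density.

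Our objective is the exact constant for derivatives, over Besov balls, under censoring. Under condition (2.1) below and for $p=q$, we show that Efromovich's functional has to be replaced by
$$\|f/\bar G\|_\nu=\Big(\int_0^1 (f/\bar G)^\nu\Big)^{1/\nu},\qquad \nu=\frac{2(s-d)}{2s+1-2(2d+1)/p}.$$
The exponent $\nu$ equals one only when $p=2$. If $\bar G(1-t)\ge ct^\gamma$ with $\gamma<1/\nu$, we also obtain the constant for $p\ne q$, in variational form, and we attain all these constants with one estimator.

Section 2 defines the classes, the constant and the estimator. Section 3 states the theorems, and Section 4 proves them.

## 2 Preliminaries

Let $d\ge0$ be an integer, let $1\le p,q\le\infty$, and assume
$$s>\max(d,1/p),\qquad (2s+1)p>2(2d+1).\tag{2.1}$$
The second condition describes the usual dense zone and is automatic for $p\ge2$. Sums and integrals of $p$th or $q$th powers have their usual meaning when the exponent is infinite. With $\nu$ as above, put
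$$r=\frac{2(s-d)}{2s+1},\qquad s'=s-d+\frac12-\frac1p .\tag{2.2}$$
Then $0<2(1-r)<p\wedge2$, and
$$\frac r\nu+\frac{2(1-r)}p=1,\qquad 2s'(1-r)=r\Big(2d+\frac1\nu\Big),\qquad 2s'=r\Big(1+\frac1\nu+2s-\frac2p\Big).\tag{2.3}$$

**The classes.** Fix integers $0\le m<s<M$ and define
$$\Delta_hf(x)=h^m\sum_{k=0}^{M-m}(-1)^k\binom{M-m}{k}f^{(m)}(x+kh),\qquad \|\omega\|_*=\Big(\int_0^\infty|h^{-s}\omega(h)|^q\frac{dh}h\Big)^{1/q}.$$
Let $\omega_f(h)$ be the $L_p$ norm of $\Delta_hf$ on $[0,1-(M-m)h]$, taken as zero if this interval is empty. The Besov seminorm is $|f|_B=\|\omega_f\|_*$. The Hölder, Nikol'skii and Sobolev–Slobodeckij seminorms are special cases.

We use the following standard facts (DeVore and Lorentz (1993), Giné and Nickl (2016)).

* The quantity $\|f\|_1+|f|_B$ is an equivalent norm on $B^s_{p,q}[0,1]$. The distance in this norm from $f$ to the polynomials of degree less than $M$ is at most $C|f|_B$.
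* The space embeds compactly in $C[0,1]$ and $W_p^m[0,1]$, and has a bounded extension to $B^s_{p,q}(\mathbb R)$.
* For wavelets of regularity greater than $s$, on the line or the interval, the $l_q$ norm of $(2^{j(s+1/2-1/p)}|\beta_{j\cdot}|_p)_j$ is at most a constant times the Besov norm. Here $\beta_{jk}$ are the wavelet coefficients and $|\cdot|_p$ is the $l_p$ norm.

Fix $L>0$, $0<c_0<1$ and an open convex set $\mathcal O\subset C[0,1]$. Let $\mathcal F$, assumed nonempty, consist of the densities on $[0,\infty)$ with
$$f|_{[0,1]}\in\mathcal O,\qquad |f|_B\le L,\qquad \bar F(1)\ge c_0 .$$
The choice $\mathcal O=C[0,1]$ gives the global minimax problem, and a small ball gives a local one. Let $\overline{\mathcal F}$ be the closure in $C[0,1]$ of the restrictions of these densities. Put
$$L_f=(L^q-|f|_B^q)^{1/q}\ \text{ if } q<\infty,\qquad L_f=L\ \text{ if } q=\infty .$$

**The constant.** A *pattern* is a random function
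$$\Gamma(x)=\sum_{b\in\mathbb Z}g_{\theta_b}(x-b\ell),\qquad g_\theta=\sum_{k=1}^D\theta^ke_k .$$
Here $\ell>0$, and $e_1,\dots,e_D\in C^M(\mathbb R)$ are orthonormal and supported in $[0,\ell]$. The $\theta_b$ are i.i.d. copies of a random vector $\theta$ with finite $p$th moment (bounded if $p=\infty$).

Write $\|\theta\|_Q=\|g_\theta^{(d)}\|_2$. Let $\zeta$ be standard normal in $\mathbb R^D$ and let $U$ be uniform on $[0,\ell]$, both independent of everything else. The Bayes risk per unit length and the smoothness profile of $\Gamma$ are
$$B(\Gamma,v)=\ell^{-1}\inf_{\hat\theta}\mathbf E\|\hat\theta(\theta+\sqrt v\,\zeta)-\theta\|_Q^2,\qquad \omega_\Gamma(h)=(\mathbf E|\Delta_h\Gamma(U)|^p)^{1/p}.$$
Define
$$\kappa=\sup\{B(\Gamma,1):\|\omega_\Gamma\|_*\le1\}.\tag{2.4}$$
This number depends only on $d$ and the seminorm. For a function $v\ge0$ on $[0,1)$ define
$$V(v)=\sup\Big\{\sum_t|J_t|B(\Gamma_t,v_t):\ \Big\|\Big(\sum_t|J_t|\,\omega_{\Gamma_t}^p\Big)^{1/p}\Big\|_*\le1\Big\}.\tag{2.5}$$
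The supremum is over finite families of disjoint nondegenerate closed intervals $J_t\subset(0,1)$, patterns $\Gamma_t$, and numbers $0<v_t\le\inf_{J_t}v$. Finally, with $0\cdot\infty=0$, let
$$K=\sup_{f\in\overline{\mathcal F}}L_f^{2(1-r)}\,V(f/\bar G).\tag{2.6}$$

**The wavelet expansion.** Let $\psi$ be a Daubechies wavelet of class $C^R$, where $R\ge\max(M,2d)$, and write $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$. Split $[0,1)$ into the *layers* $I_i=[1-2^{1-i},1-2^{-i})$, $i\ge1$. Transport the interval basis of Cohen, Daubechies and Vial (1993) to each layer.

At each available scale $2^{-j}$, $j>i$, the interior wavelets of $I_i$ are functions $\psi_{jk}$. They form the *regular group* $(i,j)$, which has at most $2^{j-i}$ members. The boundedly many boundary wavelets at that scale form the *edge group* $(i,j)$.

The coarse space of $I_i$ contains the polynomials of degree less than $R$. Choose an orthonormal basis of it that begins with a basis of these polynomials, and call this the edge group $(i,i)$. Let $\Pi_if$ be the polynomial of degree less than $R$ closest to $f$ in $L_2(I_i)$, with $\Pi_0f=0$. Then
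$$\sum_i(\Pi_if)\,I_{I_i}=\sum_i(\Pi_if-\Pi_{i-1}f)\,I_{[1-2^{1-i},1)} .$$
Accordingly, we extend each polynomial member $e$ of the group $(i,i)$ to $[1-2^{1-i},1)$ and give it the coefficient $\int_{I_i}(f-\Pi_{i-1}f)e$. This allows extrapolation into layers that contain no data.

We obtain an expansion $f=\sum_{\mathfrak g}\Psi_{\mathfrak g}\beta_{\mathfrak g}$ over groups $\mathfrak g$. Here $\Psi_{\mathfrak g}a$ is the combination of the members of $\mathfrak g$ with coefficient vector $a$. If $\mathfrak g$ has indices $(i,j)$, then $a\cdot\beta_{\mathfrak g}=\int f\,\Psi^*_{\mathfrak g}a$ for a function $\Psi_{\mathfrak g}^*a$ supported in $I_{i-1}\cup I_i$, where $I_0=\emptyset$. Derivatives are taken within layers. Rescaling and the facts above give
$$\|(\Psi_{\mathfrak g}a)^{(d)}\|_2\le C2^{jd}|a|_2,\qquad \|\Psi^*_{\mathfrak g}a\|_2\le C|a|_2,\qquad \|\Psi^*_{\mathfrak g}a\|_\infty\le C2^{j/2}|a|_2,\tag{2.7}$$
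and, for $f\in\mathcal F$,
$$|\beta_{\mathfrak g}|_p\le L_i\,2^{-j(s+1/2-1/p)}.\tag{2.8}$$
Here $L_1=C$, and for $i\ge2$ the number $L_i$ is $C$ times the seminorm of $f$ on $I_{i-1}\cup I_i$. Thus $L_i\le C$. If $q\le p<\infty$, Minkowski's inequality also gives $\sum_iL_i^p\le C$.

**The estimator.** Let $n$ be large and put $\lambda=\log n$. Split the sample into parts $S_0,S_2,S_3$ of size $n_0=\lfloor n/\lambda\rfloor$ and a remainder $S_1$.

Let $\bar H_n(x)$ be the larger of $1/n$ and the proportion of $S_0$ with $Z_l\ge x$. Put
$$\hat\Lambda(x)=\frac1{n_0}\sum_{l\in S_0}\frac{\delta_lI(Z_l\le x)}{\bar H_n(Z_l)},\qquad \hat W=\frac{e^{-\hat\Lambda}}{\bar H_n},\qquad \hat w_i=\frac1{\bar H_n(1-2^{-i})}.$$
The function $\hat W$ estimates $1/\bar G$. For $t=1,2,3$ let
$$\mu_t(\varphi)=|S_t|^{-1}\sum_{l\in S_t}\delta_l\hat W(Z_l)\varphi(Z_l),$$
and define the empirical coefficients by $a\cdot\hat\beta_{\mathfrak g}=\mu_1(\Psi^*_{\mathfrak g}a)$.

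The first stage is a *pilot* $\tilde f=\sum\Psi_{\mathfrak g}\tilde\beta_{\mathfrak g}$. Call a group *active* if $2^j\hat w_i\le n/\lambda^3$. For an inactive group set $\tilde\beta_{\mathfrak g}=0$. For an active group let $\tilde\beta_{\mathfrak g}$ minimize
$$|a|_2^2-2\mu_2(\Psi_{\mathfrak g}^*a)+\lambda^3\hat w_in^{-1}I(a\ne0).\tag{2.9}$$
The candidates are $a=0$ and the vectors obtained by soft thresholding $\hat\beta_{\mathfrak g}$ at the levels $2^k$, $k\in\mathbb Z$, $|k|\le\lambda^2$.

The second stage corrects the pilot. A *rule* is a triple $(A,\ell,u)$, where $A\ge1$ is an integer and $\ell$ is a positive multiple of $4^A$. With
$$\mathcal D=\{(j,k):|j|<2A,\ \operatorname{supp}\psi_{jk}\subset[0,\ell]\},$$
the function $u$ belongs to a fixed countable, uniformly dense subset of $C_c(\mathbb R\times\mathbb R^{\mathcal D};\mathbb R^{\mathcal D})$. Enumerate the rules once and for all.

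Given a rule and a level $j_0$, *cell* $b$ is the interval $[x_b,x_{b+1}]$, where $x_b=b\ell2^{-j_0}$. Its wavelets are $\psi^b_{jk}=\psi_{j_0+j,\,k+b\ell2^j}$ for $(j,k)\in\mathcal D$. The cell is *used* if it lies in $[0,1-2^{-A}]$ and all its wavelets belong to regular groups. In that case let $y_b$ be $\sqrt n$ times the vector of their empirical coefficients. With $z_j=\min\{1,(2-|j|/A)_+\}$, the correction is
$$\varphi=\sum_{\mathfrak g=(i,j)\text{ regular},\ i\le A}z_{j-j_0}\Psi_{\mathfrak g}(\hat\beta_{\mathfrak g}-\tilde\beta_{\mathfrak g})+n^{-1/2}\sum_{b\text{ used}}\ \sum_{(j,k)\in\mathcal D}u_{jk}(x_b,y_b)\psi^b_{jk}.\tag{2.10}$$
Its penalty is
$$\operatorname{pen}(\varphi)=\lambda^2(\hat w_A/n)^{1/2}\|\varphi^{(2d)}\|_2+\lambda^3\hat w_An^{-1}\|\varphi^{(2d)}\|_\infty .$$
The candidates are $\varphi=0$ and the corrections with $1\le j_0\le\log_2n$ whose rule is among the first $n$ and satisfies $\hat w_A\le n/\lambda^3$. Let $\hat\varphi$ minimize
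$$\|\varphi^{(d)}\|_2^2+2\langle\varphi^{(d)},\tilde f^{(d)}\rangle-2(-1)^d\mu_3(\varphi^{(2d)})+2\operatorname{pen}(\varphi).\tag{2.11}$$
Ties are broken in a fixed order. Our estimator $\hat f_n^{(d)}$ is the projection of $(\tilde f+\hat\varphi)^{(d)}$ onto the ball of radius $n$ in $L_2[0,1]$. It depends only on the data, on $d$ and on the wavelet.

## 3 Main Results

Let
$$\mathcal R_n=\inf_{\hat g}\sup_{f\in\mathcal F}\mathbf E\|\hat g-f^{(d)}\|_{L_2[0,1]}^2,$$
where $\hat g$ may depend on $G$ and $\mathcal F$. We use two conditions on the censoring.

**(G1)** $\bar G(1-t)\ge ct^\gamma$ for $0<t\le1$, with some $c>0$ and $0\le\gamma<1/\nu$.

**(G2)** $q\le p$ and $\int_0^1\bar G^{-\nu}<\infty$.

**Theorem 3.1.** *Assume (2.1), and let $\bar G>0$ on $[0,1)$.*

*(a) If (G1) or (G2) holds, then $n^r\mathcal R_n\to K$ and $0<K<\infty$.*

*(b) If $p=q$, then $0<\kappa<\infty$ and, with no further condition on $G$,*
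$$\lim_{n\to\infty}n^r\mathcal R_n=\kappa\sup_{f\in\overline{\mathcal F}}L_f^{2(1-r)}\,\|f/\bar G\|_\nu^{\,r}.\tag{3.1}$$
*The limit is finite if and only if $\int_0^1\bar G^{-\nu}<\infty$.*

*(c) If $p=q=2$ and $c_*=\int_0^\infty h^{2m-2s-1}|2\sin(h/2)|^{2(M-m)}dh$, then*
$$\kappa=\frac1{2d+1}\Big(\frac{2s+1}{c_*}\Big)^{1-r}\Big(\frac{s-d}{\pi(s+d+1)}\Big)^r .$$

**Theorem 3.2.** *For every class $\mathcal F$ satisfying (2.1) with $\max(M,2d)\le R$, and every $G$ satisfying (G1),*
$$\lim_{n\to\infty}n^r\sup_{f\in\mathcal F}\mathbf E\|\hat f_n^{(d)}-f^{(d)}\|_2^2=K .$$

Condition (G1) in Theorem 3.2 cannot be replaced by (G2), whatever estimator is used.

**Theorem 3.3.** *Assume (2.1), $p=q<2$ and $\mathcal O=C[0,1]$. Suppose that $\bar G(1-t)\asymp t^{1/\nu}\{\log(1/t)\}^a$ as $t\to0$, where $1/\nu<a<1$, so that (G2) holds. Let $\mathcal F'$ be a class with the same $c_0$ and $\mathcal O$, with $p=q=\infty$, and with smoothness $s_1>s$. Every estimator that attains the minimax rate on $\mathcal F'$ has maximal risk over $\mathcal F$ at least $cn^{-r}(\log n)^{r(1-a)}$ for large $n$.*

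**Remark 3.1.** Let $p=q$ and assume (G2). Let $\mathcal O$ be a ball shrinking to a function $f_0\in\mathcal F$ that is not identically zero on $[0,1]$ and has $|f_0|_B<L$. Since the seminorm is lower semicontinuous, the right side of (3.1) tends to $\kappa L_{f_0}^{2(1-r)}\|f_0/\bar G\|_\nu^r$. Locally, therefore, $n$ censored observations are worth
$$n\,\|f_0\|_\nu\big/\|f_0/\bar G\|_\nu$$
complete ones. This ratio does not involve $\kappa$. For constant $f_0$ and censoring uniform on $[0,1]$, it equals $n(1-\nu)^{1/\nu}$ when $p>2$. When $p\le2$, uniform censoring destroys the rate $n^{-r}$.

**Remark 3.2.** On an interval that stops before the end of follow-up, as in Chaubey *et al.* (2010), (G1) holds with $\gamma=0$. The proofs in that paper apply the Besov condition to $f^{(d)}$, so that $f\in B^{s+d}_{p,q}$ on the interval. For $p\ge2$, Theorem 3.2 then gives the rate $n^{-2s/(2s+2d+1)}$. For $p<2$ and $d>1/p-1/2$, it applies through the embedding in $B_{2,q}^{s+d+1/2-1/p}$. In both cases the rate is strictly faster than theirs when $d\ge1$.

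Except when $p=q=2$, we describe $\kappa$ only variationally. We do not determine the slower rate that applies when $K=\infty$. The estimator is a theoretical construction, and we make no claim about its behaviour in small samples.

## 4 Proofs

The idea is to compare the estimator with the Bayes rule for the empirical distribution of the cells of $f$. After a slow tapering in scale and in location, independent draws from that distribution form patterns that are admissible in (2.5).

The comparison with an empirical prior comes from compound decision theory (Robbins (1951), Zhang (2005)). Priors that satisfy the constraint on average were used by Pinsker (1980) and by Donoho and Johnstone (1998). We also use renormalization (Donoho and Low (1992)), level-dependent thresholds (Delyon and Juditsky (1996)), and selection on a held-out sample (see Nemirovski (2000)).

Positive constants $C,c,\epsilon$ may change from line to line and may depend on $\mathcal F$, $G$, $d$ and the wavelet. Bounds hold for large $n$, uniformly over $\mathcal F$.

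**Lemma 4.1.** *(i) $B(\Gamma,v)$ is nondecreasing in $v$.*

*(ii) If, in (2.4) or (2.5), the variance is multiplied by $a>0$ and the bound 1 is replaced by $L'>0$, the supremum is multiplied by $a^rL'^{\,2(1-r)}$.*

*(iii) In (2.5) it suffices to use patterns whose vector $\theta$ takes finitely many values.*

**Proof.** Part (i) follows by adding independent noise.

For (ii), replace each $\Gamma$ by $\alpha\Gamma(\alpha'\cdot)$ and multiply each variance by $\alpha^2/\alpha'$. The constraint norm is multiplied by $\alpha\alpha'^s$, and each Bayes risk by
$$\alpha^2\alpha'^{2d}=(\alpha^2/\alpha')^r(\alpha\alpha'^s)^{2(1-r)}.$$
The two factors in parentheses can be prescribed freely.

For (iii), approximate $\theta$ in $L_p$ by finitely valued vectors. The profiles then differ by $o(1)\min(h^m,h^M)$, which tends to zero in $\|\cdot\|_*$. If $\mathsf p$ is the density of $\theta+\sqrt v\zeta$, the identity of Brown (1971) reads
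$$\ell B(\Gamma,v)=v\,\mathbf E\|\zeta\|_Q^2-v^2\int\|\nabla\mathsf p\|_Q^2/\mathsf p .$$
Along the approximation, $\mathsf p$ and $\nabla\mathsf p$ converge pointwise. By the Cauchy–Schwarz inequality, $v^2\|\nabla\mathsf p(y)\|_Q^2/\mathsf p(y)$ is at most $\mathbf E[\|y-\theta\|_Q^2\phi_v(y-\theta)]$, where $\phi_v$ is the density of $\sqrt v\zeta$. These majorants converge pointwise, and they and their limit have the same integral. Hence the Bayes risks converge. Part (ii) restores the constraint. □

**Lemma 4.2.** *For every $G$ with $\bar G>0$ on $[0,1)$, we have $\liminf n^r\mathcal R_n\ge K>0$. Moreover, $K<\infty$ if and only if $V(1/\bar G)<\infty$.*

**Proof.** *Choice of a centre.* Let $f\in\overline{\mathcal F}$ and $\eta>0$. Mix $f$ slightly with a member of $\mathcal F$, which puts it in $\mathcal O$. Next mix it slightly with the constant $(1-c_0)/2$. Finally, average the functions $x\mapsto f((1-\epsilon)x+\epsilon y)$ against a smooth density in $y$ supported in $(0,1)$. The last step does not increase the seminorm, because $s>1/p$. We obtain a smooth positive $f_0\in\mathcal O$ with
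$$f_0\ge(1-\eta)f,\qquad |f_0|_B\le|f|_B+\eta,\qquad |f_0|_B<L,\qquad \int_0^1f_0<1-c_0 .$$
A nondegenerate pattern has positive Bayes risk, and $\overline{\mathcal F}$ is uniformly bounded. Together with Lemma 4.1(ii), this proves $K>0$ and the last assertion.

By Lemma 4.1, it remains to show that
$$\liminf n^r\mathcal R_n\ge\sum_t|J_t|B(\Gamma_t,v_t)$$
whenever the patterns are finitely valued, $v_t\le\inf_{J_t}f_0/\bar G$, and $\omega=(\sum|J_t|\omega_{\Gamma_t}^p)^{1/p}$ satisfies $\|\omega\|_*<L_{f_0}$. Constants in the rest of this proof may depend on these choices.

*The prior.* Let $h_n=n^{-1/(2s+1)}$. Take smooth functions $0\le\chi_t\le1$, supported in $J_t$ and equal to one on intervals $J_t'\subset J_t$. With independent patterns, set
$$f=f_0+\varphi_n,\qquad \varphi_n(x)=h_n^s\sum_t\chi_t(x)\Gamma_t(x/h_n)$$
on $[0,1]$, and $f(x)=(1-\int_0^1f)e^{1-x}$ for $x>1$. For large $n$, every realization is a density that satisfies all conditions of $\mathcal F$ except possibly $|f|_B\le L$.

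Put $\omega_n(h)=h_n^{-s}\omega_{\varphi_n}(h_nh)$. These functions are bounded by $C\min(h^m,h^M)$ and are equicontinuous on compact subsets of $(0,\infty)$. For fixed $h$, uniformly in $x$,
$$h_n^{-s}\Delta_{h_nh}\varphi_n(x)=\sum_t\chi_t(x)(\Delta_h\Gamma_t)(x/h_n)+o(1).$$
For $p<\infty$, the law of large numbers for finitely dependent sequences gives $\omega_n(h)\le\omega(h)+o_P(1)$. For $p=\infty$ the same bound follows from $|\Delta_h\Gamma_t|\le\omega_{\Gamma_t}(h)$. Equicontinuity and domination now give $|\varphi_n|_B\le\|\omega\|_*+o_P(1)$.

The range $h<\sqrt{h_n}$ contributes $o(1)$ to $|f_0|_B$, and the range $h\ge\sqrt{h_n}$ contributes $o(1)$ to $|\varphi_n|_B$. Thus $|f|_B$ is at most the $l_q$ norm of the pair $(|f_0|_B,|\varphi_n|_B)$, plus $o(1)$. Hence $P(f\in\mathcal F)\to1$.

Every realization of $f^{(d)}$ lies within $Cn^{-r/2}$ of $f_0^{(d)}$ in $L_2$. Projecting estimators onto that ball shows that $\mathcal R_n$ is at least the Bayes risk minus $o(n^{-r})$.

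*One cell.* Consider a cell $[b\ell_th_n,(b+1)\ell_th_n]\subset J_t'$. Reveal the parameters of all other cells, which can only decrease its Bayes risk. Let $f_\theta$ be the density when this cell has parameter $\theta$, and let $f_*$ correspond to $\theta=0$.

The likelihood ratio of one observation, relative to $f_*$, is $1+\varrho_\theta$. On $\{\delta=1,Z\le1\}$ we have $\varrho_\theta=(f_\theta/f_*-1)(Z)$. Elsewhere $\varrho_\theta=O(h_n^{s+1})$.

Suppose that the cell tends to a continuity point $x$ of $v=f_0/\bar G$. Whatever the revealed values,
$$\mathbf E_*\varrho_\theta=0,\qquad \|\varrho_\theta\|_\infty\to0,\qquad n\mathbf E_*\varrho_\theta\varrho_{\theta'}\to\theta\cdot\theta'/v(x).$$
The sample likelihood ratios $\mathsf L_\theta$ therefore converge jointly in law to
$$\exp\{\theta\cdot\zeta/\sqrt{v(x)}-|\theta|_2^2/(2v(x))\}.$$
The Bayes risk on the cell equals
$$n^{-r}h_n\,\mathbf E_*\min_{g\in L_2}\sum_\theta P(\theta)\mathsf L_\theta\|g-g_\theta^{(d)}\|_2^2 .$$
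The minimum is a nonnegative continuous function of the likelihood ratios. So the lower limit of its expectation is at least $\ell_tB(\Gamma_t,v(x))\ge\ell_tB(\Gamma_t,v_t)$.

Sum over the cells and apply Fatou's lemma in $x$. This gives the lower bound $\sum|J_t'|B(\Gamma_t,v_t)$. Finally let $|J_t'|\uparrow|J_t|$. □

**Lemma 4.3.** *There is an event $\Omega_0$, determined by $S_0$, with $P(\Omega_0^c)=O(n^{-4})$, on which the following holds. Whenever $x<1$ and $\max\{\bar H_n(x),\bar G(x)\}\ge\lambda^3/n$,*
$$\bar H_n(x)\asymp\bar G(x),\qquad |\bar G(x)\hat W(x)-1|\le Ce(x),\quad\text{where } e(x)=\lambda\{n\bar G(x)\}^{-1/2}.$$

**Proof.** We have $c_0\bar G\le\bar H\le\bar G$ on $[0,1]$. Apply Bernstein's inequality to the open and closed half-lines starting at the $k/n$ quantiles of $Z$. By monotonicity, with probability $1-O(n^{-4})$,
$$|\bar H_n-\bar H|\le C\{\lambda(\bar H/n)^{1/2}+\lambda^2/n\}\quad\text{everywhere.}$$
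For the stated $x$, it follows that $e(x)=O(\lambda^{-1/2})$ and $\sup_{[0,x]}|\bar H_n/\bar H-1|\le Ce(x)$.

Define $\Lambda_n$ as $\hat\Lambda$, with $\bar H$ in place of $\bar H_n$. Its mean is $\Lambda=-\log\bar F$, which is Lipschitz on $[0,1]$. Apply Bernstein's inequality to the $\Lambda_n$-measure of each set
$$[0,k/n]\cap\{\bar G\ge2^{-l}\},\qquad 0\le k\le n,\quad 0\le l\le\log_2n .$$
The summands and their second moments are at most $C2^l$. The interval $[0,x]$ lies between two such sets with $2^{-l}\asymp\bar G(x)$ and with $\Lambda$-measures differing by $O(1/n)$. Hence $|\Lambda_n(x)-\Lambda(x)|\le Ce(x)$ for all the stated $x$, with probability $1-O(n^{-4})$.

Also $|\hat\Lambda(x)-\Lambda_n(x)|\le Ce(x)\Lambda_n(x)$. The identity $\bar G\hat W=(\bar H/\bar H_n)e^{\Lambda-\hat\Lambda}$ completes the proof. □

Until the end of Lemma 4.6 we condition on $S_0$ and assume that $\Omega_0$ occurs. Put $w_i=1/\bar G(1-2^{-i})$.

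Suppose that $\hat w_i\le n/\lambda^3$ and that $\varphi$ vanishes beyond $1-2^{-i}$. Then $\hat w_i\asymp w_i$. The summands of $\mu_t(\varphi)$ are bounded by $Cw_i\|\varphi\|_\infty$ and have second moment at most $Cw_i\|\varphi\|_2^2$. Moreover,
$$\Big|\mathbf E\mu_t(\varphi)-\int f\varphi\Big|\le C\lambda(w_i/n)^{1/2}\|\varphi\|_1 .\tag{4.1}$$
By Bernstein's inequality, with probability $1-O(n^{-6})$,
$$\Big|\mu_t(\varphi)-\int f\varphi\Big|\le C\{\lambda(w_i/n)^{1/2}\|\varphi\|_2+\lambda^2w_in^{-1}\|\varphi\|_\infty\}.\tag{4.2}$$
Let $\Omega$ be the event that (4.2) holds in both of the following cases:

* $t=2$, for all functions $\Psi^*_{\mathfrak g}(a-a')$ with $a,a'$ candidates in (2.9);
* $t=3$, for the derivatives of order $2d$ of all candidates in (2.11).

These functions are independent of the subsample $S_t$ concerned, and there are $O(n\lambda)$ of them. Thus $P(\Omega^c)=O(n^{-4})$. Because of the final projection, $\Omega_0^c$ and $\Omega^c$ contribute $O(n^{-2})$ to the risk.

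**Lemma 4.4.** *Let $\beta$ and the random vector $\xi$ have at most $N$ coordinates, with $P(|\xi_k|>t\tau)\le2e^{-t}$ for $t\ge1$. Let $\rho>0$ and $t_\rho=1+2\log_+(1/\rho)$. Let $\beta^\circ$ be obtained by soft thresholding $\beta+\xi$ at a fixed level in $[t_\rho\tau,2t_\rho\tau]$. If $\rho\ge1$, then $\mathbf E|\beta^\circ-\beta|_2^2\le CN\tau^2$. For every $\rho$ and all sufficiently small $\epsilon$,*
$$\mathbf E|\beta^\circ-\beta|_2^2\le CN\tau^2\rho^{2(1-r)}\min(\rho,1/\rho)^\epsilon\Big\{1+\Big(\frac{|\beta|_p}{\rho\tau N^{1/p}}\Big)^{p\wedge2}\Big\}.$$

**Proof.** We have
$$|\beta_k^\circ-\beta_k|\le\min(|\beta_k|,4t_\rho\tau)+(|\xi_k|-t_\rho\tau)_+ .$$
The last term has second moment at most $4\tau^2e^{-t_\rho}$. This settles the case $\rho\ge1$. For $\rho<1$ and $\bar p=p\wedge2$, Hölder's inequality bounds the risk by
$$CN\tau^2\{t_\rho^{2-\bar p}(|\beta|_p\tau^{-1}N^{-1/p})^{\bar p}+\rho^2\}.$$
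Now use $2(1-r)+\epsilon<\bar p$. □

Let $j_n=\lfloor(2s+1)^{-1}\log_2n\rfloor$. For a group $\mathfrak g$ with indices $(i,j)$ put
$$\mathcal E_{\mathfrak g}^2=2^{2dj}\,\mathbf E\big[|\tilde\beta_{\mathfrak g}-\beta_{\mathfrak g}|_2^2I_\Omega\big],$$
and write $\mathcal E_{ij}$ when the group is regular. We need three properties of the pilot, each uniform in $f$ and in the realization of $S_0$:
$$\sum_{\mathfrak g\text{ edge}}\mathcal E_{\mathfrak g}=o(n^{-r/2}),\qquad \mathcal E_{ij}^2\le C_in^{-r}2^{-\epsilon|j-j_n|},\qquad \lim_{A\to\infty}\limsup_{n\to\infty} n^r\sum_{i>A}\Big(\sum_j\mathcal E_{ij}\Big)^2=0 .\tag{4.3}$$

**Lemma 4.5.** *Under (G1), the pilot of Section 2 satisfies (4.3). Under (G2), replace $\hat W$ and $\hat w_i$ everywhere by $1/\bar G$ and $w_i$. Then some pilot based on $S_1$, and depending on $G$ and $\mathcal F$, satisfies (4.3).*

**Proof.** *Common bounds.* In both cases $w_i\le C2^{i/\nu}$. Put $l=j-i$ and $\sigma=\min(s',s-d)$. By (2.8),
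$$2^{2dj}|\beta_{\mathfrak g}|_2^2\le C2^{-2is'-2l\sigma}.\tag{4.4}$$
Call a contribution to $\mathcal E_{\mathfrak g}^2$ *negligible* if it is at most $Cn^{-r-\epsilon}2^{-\epsilon j}$. Such contributions satisfy all three requirements in (4.3).

For an inactive group, Lemma 4.3 gives $2^jw_i\ge cn/\lambda^3$, so $2^{l+(1+1/\nu)i}\ge cn/\lambda^3$. By (2.3), $2s'>r(1+1/\nu)$ and $2\sigma>r$. Hence (4.4) is negligible for inactive groups.

For an active group, put $\xi=\hat\beta_{\mathfrak g}-\mathbf E\hat\beta_{\mathfrak g}$. By (2.7) and Bernstein's inequality, $\xi$ satisfies the hypothesis of Lemma 4.4 with $\tau^2=C\bar w_i/n$, for any $\bar w_i\ge w_i$.

For a regular group, take $N=2^{j-i}$ and any number $\bar L_i>0$. Define $\rho$ by $\rho\tau N^{1/p}=\bar L_i2^{-j(s+1/2-1/p)}$, so that
$$\rho^2\asymp\bar L_i^2\,\bar w_i^{-1}\,2^{2i/p}\,2^{(j_n-j)(2s+1)}.$$
Lemma 4.4 and (2.3) give
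$$2^{2dj}\mathbf E|\beta^\circ-\beta_{\mathfrak g}|_2^2\le Cn^{-r}\bar L_i^{2(1-r)}(\bar w_i2^{-i/\nu})^r\min(\rho,1/\rho)^\epsilon\{1+(L_i/\bar L_i)^{p\wedge2}\}.\tag{4.5}$$

*Case (G1).* On $\Omega$, for candidates $a,a'$ of an active group, the error of $\mu_2(\Psi_{\mathfrak g}^*(a-a'))$ is at most $e|a-a'|_2$, where $e=C\lambda(w_i/n)^{1/2}$. The penalty for a nonzero vector in (2.9) exceeds $4e^2$. Also,
$$2e|a-a'|_2\le\tfrac12|a-\beta_{\mathfrak g}|_2^2+\tfrac12|a'-\beta_{\mathfrak g}|_2^2+4e^2\{I(a\ne0)+I(a'\ne0)\}.$$
Comparing values of (2.9), we find that for every candidate $a$,
$$|\tilde\beta_{\mathfrak g}-\beta_{\mathfrak g}|_2^2\le3|a-\beta_{\mathfrak g}|_2^2+C\lambda^3w_in^{-1}I(a\ne0).\tag{4.6}$$

Take $\bar w_i=C2^{\gamma i}$. Use $\bar L_i=1$ for regular groups, and $N=C$, $\rho=1$ for edge groups. The threshold grid contains a level allowed by Lemma 4.4. By (4.1), $|\mathbf E\hat\beta_{\mathfrak g}-\beta_{\mathfrak g}|_2\le Ce$. Since soft thresholding is 1-Lipschitz, the corresponding candidate lies within $Ce$ of $\beta^\circ$.

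Apply (4.6) to this candidate and to $a=0$. Up to a constant factor, $\mathcal E_{\mathfrak g}^2$ is at most
$$\min\{2^{-2is'-2l\sigma},\ \lambda^3n^{-1}2^{2dl+(2d+\gamma)i}\},\tag{4.7}$$
plus the right side of (4.5) if the group is regular.

By (2.3), $r(2d+\gamma)<2s'(1-r)$ and $2dr<2\sigma(1-r)$. Bound the minimum in (4.7) by a geometric mean, with a weight slightly larger than $r$ on the second term. This shows that (4.7) is negligible.

Since $\gamma<1/\nu$, a small enough exponent in (4.5) bounds that expression by $Cn^{-r}2^{-\epsilon(i+|j-j_n|)}$. This proves (4.3).

*Case (G2).* The empirical coefficients are now unbiased. By monotonicity of $\bar G$, the sequence $\alpha_i=2^{-i}w_i^\nu$ is summable. For active regular groups use $\beta^\circ$ with $\bar w_i=w_i$ and the following choice of $\bar L_i$. The second property in (4.3) follows from (4.5).

If $p=\infty$, take $\bar L_i=1$. Then $\nu=r$, and $\rho$ is geometric in $j$. So, summing over active groups, $(\sum_j\mathcal E_{ij})^2\le Cn^{-r}\alpha_i$.

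If $p<\infty$, choose $\bar L_i$ with $\sum\bar L_i^p<\infty$ and $\alpha_i/\bar L_i^p\to0$. By (4.5) and (2.3), the corresponding bound is
$$\Big(\sum_j\mathcal E_{ij}\Big)^2\le Cn^{-r}(\alpha_i/\bar L_i^p)^{r/\nu}(\bar L_i^p+L_i^p).$$
Here $\sum L_i^p\le C$ because $q\le p$. The third property follows for both ranges of $p$.

For an active edge group, keep $\hat\beta_{\mathfrak g}$ if $2^{2dj}w_i/n\le2^{-2js'}$, and use zero otherwise. Choose an integer $j^*$ with $2^{-2j^*s'}\asymp n^{-r}$, and write $i=j^*+i'$ and $j=j^*+j'$. By (2.3),
$$n^{r/2}\mathcal E_{\mathfrak g}\le C\min\{\alpha_i^{1/(2\nu)}2^{dj'+i'/(2\nu)},\ 2^{-s'j'}\}.$$
With $\alpha_i$ replaced by its supremum, the right side is summable over all integers $i'\le j'$. For fixed $i'$ we have $\alpha_{j^*+i'}\to0$. Dominated convergence gives the first property. □

**Lemma 4.6.** *With either pilot of Lemma 4.5, $K<\infty$, and the corrected estimator satisfies*
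$$\limsup_{n\to\infty} n^r\sup_{f\in\mathcal F}\mathbf E\|\hat f_n^{(d)}-f^{(d)}\|_2^2\le K .$$

**Proof.** Regular groups in different layers have disjoint supports. Hence (2.7) and (4.3) show that the projected pilot has risk $O(n^{-r})$. By Lemma 4.2, $K$ and $V(1/\bar G)$ are finite.

Put $h_n=2^{-j_n}$. Choose $f_n\in\mathcal F$ and realizations of $S_0$ in $\Omega_0$ for which the normalized conditional risk tends, along a subsequence, to its largest possible limit $\mathcal R$. Passing to a further subsequence, assume that
$$f_n\to f\in\overline{\mathcal F}\ \text{ in } C[0,1]\text{ and } W_p^m[0,1],\qquad nh_n^{2s+1}\to\vartheta\in[1,2^{2s+1}].$$
Put $v=f/\bar G$. It suffices to prove that $\mathcal R\le L_f^{2(1-r)}V(v)$.

*Step 1: reduction to a fixed rule.* Fix a rule $(A,\ell,u)$, and let $\varphi$ be its correction with $j_0=j_n$. It is a candidate for large $n$.

Every correction is of class $C^{2d}$ on $\mathbb R$ and is supported in $[0,1]$. Therefore $\langle\varphi^{(d)},f_n^{(d)}\rangle=(-1)^d\int f_n\varphi^{(2d)}$. On $\Omega$, the error of $\mu_3$ in (2.11) is at most the penalty, for every candidate. Consequently,
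$$\|(\tilde f+\hat\varphi-f_n)^{(d)}\|_2^2\le\|(\tilde f+\varphi-f_n)^{(d)}\|_2^2+4\operatorname{pen}(\varphi).$$
By (4.1), (4.3) and the boundedness of $u$, the squared norm of the coefficient vector of $\varphi$ has expectation $O(1/(nh_n))$ on $\Omega$. Hence
$$\mathbf E[\operatorname{pen}(\varphi)I_\Omega]=O(\lambda^3h_n^{1/2}n^{-r})=o(n^{-r}).$$

Write $\tilde f+\varphi-f_n=T_1+T_2+T_3$, with the following parts.

* $T_1$ is the pilot error, in which each regular group with $i\le A$ is multiplied by $1-z_{j-j_n}$.
* $T_2$ collects the terms $z_{j-j_n}(\hat\beta_{jk}-\beta_{jk})\psi_{jk}$ of these groups that belong to no used cell.
* $T_3$ collects the remaining such terms and the second sum in (2.10).

Since $z_j=1$ for $|j|\le A$, (4.3) gives
$$\limsup n^r\mathbf E[\|T_1^{(d)}\|_2^2I_\Omega]\le\eta_A,\qquad \eta_A\to0\ \text{ as } A\to\infty .$$
The sum $T_2$ has at most $C_A\{(\ell h_n)^{-1}+\ell\}$ terms, and each coefficient has second moment at most $C_A/n$. Thus $\limsup n^r\mathbf E\|T_2^{(d)}\|_2^2\le C_A/\ell$.

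*Step 2: the limit for $T_3$.* Extend $f_n$ boundedly to $B^s_{p,q}(\mathbb R)$ and put $\theta_{jk}=\sqrt n\int f_n\psi_{j_n+j,k}$. Then
$$h_n^{1/p}|\theta_{j\cdot}|_p\le C_A,\qquad |j|<2A.\tag{4.8}$$
Let $\theta_b\in\mathbb R^{\mathcal D}$ collect these coefficients in cell $b$. Let $\pi_n$ put mass $\ell h_n$ at $(x_b,\theta_b)$ for each used cell. By (4.8), these measures are tight. Along a subsequence that does not depend on $u$, they converge weakly to a measure $\pi$. Its first marginal is Lebesgue measure on $[0,1-2^{-A}]$, and
$$\Big(\ell^{-1}\int|\theta|_p^p\,d\pi\Big)^{1/p}\le C_A.\tag{4.9}$$

Let $z$ denote coordinatewise multiplication by $z_j$. Put $\zeta_b=y_b-\theta_b$, and define $\|\cdot\|_Q$ using the basis $(\psi_{jk})_{(j,k)\in\mathcal D}$. Since the cells do not overlap,
$$n^r\mathbf E\|T_3^{(d)}\|_2^2=(nh_n^{2s+1})^{r-1}h_n\sum_{b\text{ used}}\mathbf E\|z\zeta_b+u(x_b,\theta_b+\zeta_b)\|_Q^2 .$$

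Suppose that $x_b$ tends to a continuity point $x$ of $v$. By (4.1), $\mathbf E\zeta_b=O(\lambda h_n^{1/2})$. The covariance of the coordinates belonging to wavelets $\psi',\psi''$ is
$$\int\psi'\psi''f_n\bar G\hat W^2+o(1),$$
so the covariance matrix tends to $v(x)$ times the identity. The normalized summands are $O((nh_n)^{-1/2})$. Therefore $\zeta_b$ converges in law to $\sqrt{v(x)}\zeta$. Its fourth moments are bounded, uniformly in $b$.

The expectations in the last sum are thus bounded. They converge whenever $(x_b,\theta_b)\to(x,\theta)$ with $x$ outside a countable set. By the extended continuous mapping theorem,
$$n^r\mathbf E\|T_3^{(d)}\|_2^2\to\vartheta^{r-1}\ell^{-1}\int\mathbf E\|zy+u(x,y)-z\theta\|_Q^2\,d\pi(x,\theta),\qquad y=\theta+\sqrt{v(x)}\zeta .$$
The admissible functions $u$ are dense in $L_2$ of the joint measure of $(x,y)$. Hence the infimum of this integral over $u$ is the smallest integrated risk $\mathcal B$ for estimating $z\theta$ from $(x,y)$. By Jensen's inequality, allowing randomized estimators does not change $\mathcal B$. We have proved
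$$\mathcal R^{1/2}\le\eta_A^{1/2}+C_A\ell^{-1/2}+(\vartheta^{r-1}\mathcal B/\ell)^{1/2}.\tag{4.10}$$

*Step 3: construction of patterns.* Let $\chi$ be $\ell$-periodic, equal to zero within distance $\sqrt\ell$ of $\ell\mathbb Z$, equal to one at distance at least $2\sqrt\ell$, and linear in between. We also write $\chi$ for multiplication of coordinate $(j,k)$ by $\chi(k2^{-j})$.

Estimate $z(1-\chi)\theta$ by $z(1-\chi)y$. Only $C_A\sqrt\ell$ coordinates are involved, so the risk is at most $C_A\sqrt\ell$.

It remains to estimate $z\chi\theta$. Let $\eta>0$. The function $v$ is bounded and almost everywhere continuous on $[0,1-2^{-A}]$. We can therefore choose finitely many disjoint closed intervals $J_t$ in its interior, with
$$0<v_t:=\sup_{J_t}v\le(1+\eta)\inf_{J_t}v,$$
such that the integral of $v$ over the rest of $[0,1-2^{-A}]$ is as small as we please. We make it so small that the estimator $z\chi y$ has integrated risk at most $\eta\ell$ there.

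Let $\Gamma_t$ be the pattern with basis $(\psi_{jk})_{(j,k)\in\mathcal D}$ and coefficient vector $z\chi\theta$, where $\theta$ has law $\pi(\cdot\mid x\in J_t)$. For $x\in J_t$, add independent normal noise to $z\chi y$ to bring each noise variance up to $v_t$. Then apply the Bayes rule of $\Gamma_t$. This gives
$$(\mathcal B/\ell)^{1/2}\le C_A\ell^{-1/4}+\Big\{\eta+\sum_t|J_t|B(\Gamma_t,v_t)\Big\}^{1/2}.\tag{4.11}$$
With $\omega=(\sum|J_t|\omega_{\Gamma_t}^p)^{1/p}$, Lemma 4.1(ii) yields
$$\sum_t|J_t|B(\Gamma_t,v_t)\le(1+\eta)^r\|\omega\|_*^{2(1-r)}V(v).\tag{4.12}$$

*Step 4: smoothness of the patterns.* Fix $h_*>1$. We claim that, for $\ell$ large in terms of $A$ and $h_*$,
$$\|\omega\|_*\le\sqrt\vartheta\,(L_f+C/A)+C_{A,h_*}\ell^{-1/2}+C_Ah_*^{m-s}.\tag{4.13}$$

The law of $\Gamma_t^{(m)}(U+x)$ does not depend on $x$. So (4.9) gives $\omega(h)\le C_Ah^m$, and the range $h>h_*$ contributes the last term of (4.13).

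Now let $h\le h_*$. Define
$$\Phi_n=\sum_{j,k}z_j\theta_{jk}\psi_{jk},\qquad \Phi_n^\chi=\sum_{j,k}z_j\chi(k2^{-j})\theta_{jk}\psi_{jk}.$$
Let $\|\cdot\|_{(n)}$ be $h_n^{1/p}$ times the $L_p$ norm on $[0,(1-2^{-A})/h_n]$. For large $\ell$, the functions $\Phi_n^\chi$ and $\Gamma_t$ vanish within distance $Mh_*$ of $\ell\mathbb Z$. Thus $\Delta_h$ does not couple different cells, and weak convergence of $\pi_n$ implies
$$\omega(h)\le\Big(\ell^{-1}\int\|\Delta_hg_{z\chi\theta}\|_p^p\,d\pi\Big)^{1/p}\le\liminf_n\|\Delta_h\Phi_n^\chi\|_{(n)}.\tag{4.14}$$

To remove the taper in location, write
$$\Delta_h\Phi_n^\chi(x)-\chi(x)\Delta_h\Phi_n(x)=\sum_{j,k}z_j\{\chi(k2^{-j})-\chi(x)\}\theta_{jk}\Delta_h\psi_{jk}(x).$$
Only terms with $|x-k2^{-j}|\le C_{A,h_*}$ occur. Also $|\Delta_h\psi_{jk}|\le C_Ah^M$, and $\chi$ has Lipschitz constant $\ell^{-1/2}$. By (4.8),
$$\|\Delta_h\Phi_n^\chi\|_{(n)}\le\|\Delta_h\Phi_n\|_{(n)}+C_{A,h_*}\ell^{-1/2}h^M.\tag{4.15}$$

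To remove the taper in scale, let $f_n=\sum_{j\ge-1}D_jf_n$ be the wavelet decomposition on the line, with $D_{-1}$ the coarse projection. For large $n$,
$$\Phi_n(x)=\sqrt{nh_n}\,F_n(h_nx),\qquad F_n=\sum_jz_{j-j_n}D_jf_n .$$
For $l\ge0$ and $2^{-l-1}<t\le2^{-l}$,
$$\Delta_tF_n-z_{l-j_n}\Delta_tf_n=\sum_j(z_{j-j_n}-z_{l-j_n})\Delta_tD_jf_n .$$
Let $e_n(t)$ be the $L_p(\mathbb R)$ norm of this difference. There is a sequence $(\epsilon_j)$ of bounded $l_q$ norm such that
$$\|\Delta_tD_jf_n\|_p\le\min\{2^{m(j-l)},2^{M(j-l)}\}2^{-js}\epsilon_j .$$
Since $|z_j-z_l|\le|j-l|/A$, we get
$$t^{-s}e_n(t)\le\frac CA\sum_j|j-l|\,2^{-\min(s-m,\,M-s)|j-l|}\epsilon_j .$$
Young's inequality gives $\|e_nI_{(0,1]}\|_*\le C/A$, with $C$ independent of $A$. As $0\le z_j\le1$, for large $n$ we have
$$\|\Delta_h\Phi_n\|_{(n)}\le\sqrt{nh_n}\,\{\omega_{f_n}(h_nh)+e_n(h_nh)\}.\tag{4.16}$$

Finally,
$$\limsup_n\|\omega_{f_n}I_{(0,h_*h_n]}\|_*\le L_f .\tag{4.17}$$
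For $q=\infty$ this is immediate. For $q<\infty$, convergence in $W_p^m$ implies that $\omega_{f_n}\to\omega_f$ uniformly. For each $t>0$, the $q$th power of the left side of (4.17) is therefore at most $L^q-\|\omega_fI_{(t,\infty)}\|_*^q$. Let $t\to0$.

Inequalities (4.14)–(4.17) and Fatou's lemma prove (4.13). Combine (4.10)–(4.13), and let $\eta\to0$, $\ell\to\infty$, $h_*\to\infty$ and $A\to\infty$, in that order. The powers of $\vartheta$ cancel, and $\mathcal R\le L_f^{2(1-r)}V(v)$. □

**Proof of Theorem 3.1.** Part (a) follows from Lemmas 4.2, 4.5 and 4.6.

(b) Without censoring, (a) and Lemma 4.2 give $V(1)<\infty$. Hence $0<\kappa\le V(1)<\infty$.

For $p=q$, the constraint in (2.5) reads $\sum|J_t|a_t^p\le1$, where $a_t=\|\omega_{\Gamma_t}\|_*$. By Lemma 4.1(ii), the supremum of $B(\Gamma_t,v_t)$ subject to a bound $a_t$ on this norm is $\kappa a_t^{2(1-r)}v_t^r$. By Hölder's inequality, its equality case, and (2.3), maximizing over $(a_t)$ gives $\kappa(\sum|J_t|v_t^\nu)^{r/\nu}$.

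The function $(f/\bar G)^\nu$ is Riemann integrable on compact subintervals of $[0,1)$. Therefore
$$V(f/\bar G)=\kappa\|f/\bar G\|_\nu^r .$$
If $\int\bar G^{-\nu}<\infty$, then (3.1) follows from (a). Otherwise both sides of (3.1) are infinite, by Lemma 4.2.

(c) We adapt Pinsker's calculation. Put
$$\mathsf k(\xi)=(1-|\xi/\xi_0|^{s-d})_+,\qquad S=\mathsf k/(1-\mathsf k),$$
and choose $\xi_0$ so that $c_*\pi^{-1}\int_0^{\xi_0}\xi^{2s}S\,d\xi=1$.

For a pattern $\Gamma$, let $\mu$ be the spectral measure of the uncentred stationary process $\Gamma(\cdot+U)$. Then $\|\omega_\Gamma\|_*^2=c_*\int|\xi|^{2s}d\mu$. By sufficiency and independence of the cells, $B(\Gamma,1)$ is the least risk per unit length for estimating $\Gamma^{(d)}$ from $\Gamma$ plus white noise. If $\|\omega_\Gamma\|_*\le1$, the filter with transfer function $(\mathrm i\xi)^d\mathsf k(\xi)$ shows that
$$B(\Gamma,1)\le\frac1\pi\int_0^{\xi_0}\xi^{2d}\mathsf k^2\,d\xi+\frac{\xi_0^{-2(s-d)}}{c_*}=\frac1\pi\int_0^{\xi_0}\xi^{2d}\mathsf k\,d\xi .\tag{4.18}$$

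For the converse, fix $N>0$. Let $X$ be a Gaussian trigonometric polynomial on $[0,\ell]$. Its orthonormal sine and cosine coefficients at each frequency $\xi=2\pi k/\ell>0$ are independent and centred, with variance $S(\xi)\wedge N$. Form the pattern with cell function $\chi(\cdot/\ell)X$, where $\chi$ is now a smooth function supported in $(0,1)$ with $0\le\chi\le1$. By dominated convergence, $\limsup_{\ell\to\infty}\|\omega_\Gamma\|_*\le1$.

An observation of the cell function in white noise can be simulated from an observation of $X$ in white noise. The $d$th derivative of the cell function differs from $\chi(\cdot/\ell)X^{(d)}$ by $O(1/\ell)$ in root mean square. Hence
$$\liminf_{\ell\to\infty}B(\Gamma,1)\ge\frac{\|\chi\|_2^2}\pi\int_0^{\xi_0}\xi^{2d}\frac{S\wedge N}{1+S\wedge N}\,d\xi .$$
Letting $\|\chi\|_2\to1$ and $N\to\infty$ shows that $\kappa$ equals the right side of (4.18). With $\Xi=(s-d)/\{\pi(s+d+1)\}$, integration gives $\xi_0^{2s+1}=(2s+1)/(c_*\Xi)$ and $\kappa=\xi_0^{2d+1}\Xi/(2d+1)$. □

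**Proof of Theorem 3.2.** Under (G1), Lemmas 4.5 and 4.6 apply to the estimator of Section 2 and give the upper bound. Lemma 4.2 gives the lower bound. □

**Proof of Theorem 3.3.** We use the constrained risk argument of Brown and Low (1996). Since $p<2$, we have $\nu>1$. The class $\mathcal F'$ has a rate exponent $r_1>r$, and its value of $\nu$ is $r_1<1$. By Theorem 3.1(b), its minimax rate is $n^{-r_1}$. So the estimator $\hat g$ in question has risk $O(n^{-r_1})$ at a density $f_0$ equal to $(1-c_0)/2$ on $[0,1]$.

Let $\varphi\ne0$ be smooth and supported in $(0,1)$, with integral zero. Put
$$f_1(x)=f_0(x)+t^{s-1/p}\varphi((1-x)/t).$$
If $\varphi$ is small enough, then $f_1\in\mathcal F$ for all small $t$.

The likelihood ratio of one observation differs from one only when $Z\in[1-t,1]$. The difference is $O(t^{s-1/p})$ for a failure and $O(t^{s-1/p+1})$ for a censored observation. These two events have probabilities at most $Ct\bar G(1-t)$ and $\bar G(1-t)$. By (2.3), the $\chi^2$ divergence of one observation is therefore at most
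$$Ct^{2s-2/p+1}\bar G(1-t)\le Ct^{2s'/r}\{\log(1/t)\}^a .$$

Choose $t^{2s'/r}=\eta\lambda^{1-a}/n$. For small $\eta$, the sample likelihood ratio has second moment at most $n^{r_1-r}$ under $f_0$. The Cauchy–Schwarz inequality gives
$$\mathbf E_{f_1}\|\hat g-f_0^{(d)}\|_2=O(n^{-r/2}).$$
On the other hand,
$$\|f_1^{(d)}-f_0^{(d)}\|_2=ct^{s'}\asymp n^{-r/2}\lambda^{r(1-a)/2}.$$
The triangle inequality and Jensen's inequality complete the proof. □
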